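# Sharp Segment Counts for the Bunch–Parlett Preconditioned Conjugate Gradient Path on Convex Identity-Plus-Low-Rank Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The unit triangular factor of the Bunch–Parlett factorization has been proposed as a preconditioner for the conjugate gradient path of a trust region method. We determine its worst-case effect, in exact arithmetic, when the model Hessian is positive definite and differs from the identity by a matrix of rank at most $r$. On such models the unpreconditioned path reaches the Newton point within $r+1$ segments. Fix a relative accuracy $\varepsilon\le\frac12$ and a number $a<\frac12$. If the condition number $\kappa$ tends to infinity and $r\le\kappa^a$, the preconditioned path needs $(1+o(1))\,r\ln(\kappa/r^2)/\ln\ln\kappa$ segments in the worst case. We also find the dependence on $\varepsilon$, and show that the lower bound holds for every ordering of the scalar pivots. If the low-rank term is positive semidefinite and $\kappa$ is unrestricted, the worst case at fixed accuracy is $(\frac32+o(1))r$ as $r\to\infty$.

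**Key words:** trust region method; conjugate gradient path; Bunch–Parlett factorization; preconditioner; lower bound.

## 1. Introduction

We are concerned with trust region methods for the problem

$$\min_{x\in\mathbb R^n} f(x). \tag{1.1}$$

At each iterate such a method reduces a quadratic model with gradient $g$ and Hessian $B$ over a ball, and the search is often confined to a curve. Bulteau and Vial [3] studied several curves, among them the polygon through the conjugate gradient iterates (see also Steihaug [14]). Xu and Zhang [16] simplified the optimal path by scaling the variables with the Bunch–Parlett factorization $PBP^T=LDL^T$ of [4]. The paper [17] carries this scaling over to the modified gradient path and the conjugate gradient path. For the latter, its stated aim is a more favorable eigenvalue distribution and hence a faster path. Its analysis gives a Cauchy-type decrease but no estimate of the number of segments, and its experiments concern the other two paths.

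The scaling replaces the eigenvalues of $B$ by those of $D$, which for positive definite $B$ are the pivots. Two lines of earlier work are therefore relevant. The first concerns conjugate gradients on a given spectrum. Greenbaum [12] identified the worst case, Axelsson and Lindskog [1] estimated the cost of outlying eigenvalues, and Winther [15] proved superlinear rates for compact perturbations of the identity.

The second line concerns the size of the pivots. Pivot $r+1$ is at most $4^r$ times the $(r+1)$st largest eigenvalue [5], and Kahan's matrices [13] show that this growth is unavoidable. DeVore, Petrova and Wojtaszczyk [6] bounded later pivots by determinant inequalities, and Gilles [9] has recently improved such estimates. Di Summa, Eisenbrand, Faenza and Moldenhauer [7] gave a tight analysis of the determinant found by greedy selection after an ellipsoidal rounding. We know of no earlier lower bound, and no sharp upper bound, for the number of conjugate gradient steps on $D$ in terms of the spectrum of $B$.

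A natural test class consists of the positive definite matrices with $\operatorname{rank}(B-I)\le r$. Up to a scalar factor, it contains the BFGS matrices obtained by at most $r/2$ updates of a multiple of the identity. Without preconditioning the path has at most $r+1$ segments, whatever the condition number $\kappa$.

Our purpose is to find the worst case of the preconditioned path on this class, including the leading constant. To reduce the error in the energy norm by the factor $\varepsilon\le\frac12$, it needs

$$(1+o(1))\,\frac{r\Lambda}{\ln\Lambda}\quad\text{segments},\qquad \Lambda=\ln\kappa-2\ln\Big(1+\frac rt\Big)+\frac tr,\qquad t=\ln\frac1\varepsilon . \tag{1.2}$$

This holds as $\kappa\to\infty$, uniformly in $\varepsilon$ and in $r\le\kappa^a$, for any fixed $a<\frac12$. For fixed $r$ and $\varepsilon$, the standard bound $O(\sqrt\kappa)$ thus improves to $O(\ln\kappa/\ln\ln\kappa)$ and no further. In particular the preconditioner can lengthen the path by an unbounded factor. No reordering of the pivots removes this loss. When $B-I$ is positive semidefinite, the worst-case loss at fixed accuracy tends instead to the factor $3/2$ as $r\to\infty$, and this loss is caused by the pivoting rule.

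These results concern a single subproblem in exact arithmetic. They do not bear on the convergence of the outer iteration in [17], or on the incomplete Cholesky preconditioner also mentioned there.

Section 2 describes the path and proves the lemmas on polynomials and pivots. Section 3 states the algorithm whose segments are counted. Section 4 contains the matching upper and lower bounds, and Section 5 gives a numerical example.

## 2. Curvilinear paths

Let $B$ be symmetric positive definite of order $n$, let $g\ne0$, and put

$$q(\delta)=g^T\delta+\tfrac12\delta^TB\delta,\qquad \delta^*=-B^{-1}g .$$

A positive definite matrix has an entry of largest modulus on its diagonal. The Bunch–Parlett method therefore takes only $1\times1$ pivots, each a largest diagonal entry of the current Schur complement. It produces

$$PBP^T=LDL^T,\qquad D=\operatorname{diag}(d_1,\dots,d_n), \tag{2.1}$$

where $P$ is a permutation matrix, $L=(l_{ij})$ is unit lower triangular, and

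$$\lambda_{\max}(B)\ge d_1\ge\dots\ge d_n\ge\lambda_{\min}(B),\qquad |l_{ij}|\le1 . \tag{2.2}$$

Ties may be broken arbitrarily. With $\hat\delta=L^TP\delta$ and $\hat g=L^{-1}Pg$, the preconditioned subproblem of [17] is

$$\min\ \hat g^T\hat\delta+\tfrac12\hat\delta^TD\hat\delta\qquad\text{s.t.}\quad\|\hat\delta\|\le\Delta, \tag{2.3}$$

where $\|\cdot\|$ is the 2-norm.

**Preconditioned conjugate gradient path**

Let $\hat v_k$ minimize the objective of (2.3) over $\operatorname{span}\{\hat g,D\hat g,\dots,D^{k-1}\hat g\}$, with $\hat v_0=0$. The path is the polygon with vertices $v_k=P^TL^{-T}\hat v_k$. For $0<\varepsilon<1$ define

$$e_k=\left(\frac{q(v_k)-q(\delta^*)}{q(0)-q(\delta^*)}\right)^{1/2},\qquad k_\varepsilon(B,g)=\min\{k: e_k\le\varepsilon\}.$$

Thus $k_\varepsilon$ segments are needed to obtain the fraction $1-\varepsilon^2$ of the optimal model decrease. The sequence $e_k$ is nonincreasing, and $e_n=0$.

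**Properties of the path**

For a finite set $Z$ of positive numbers, write

$$\ell_z(Z)=\prod_{z'\in Z\setminus\{z\}}\frac{z'}{z'-z},\qquad W(Z)=\sum_{z\in Z}|\ell_z(Z)| .$$

The $\ell_z(Z)$ are the values at $0$ of the Lagrange basis polynomials. The first lemma is due to Greenbaum [12]. We include the proof.

**Lemma 2.1** *Consider any factorization (2.1), with any permutation $P$.*

*(i) If $p$ is a polynomial with $p(0)=1$ and $|p(d_i)|\le\varepsilon$ for all $i$, then $k_\varepsilon(B,g)\le\deg p$ for every $g$.*

*(ii) If $Z$ is a set of distinct pivots with $W(Z)<1/\varepsilon$, then $k_\varepsilon(B,g)\ge|Z|$ for some $g$.*

**Proof** The definition of $\hat v_k$ gives

$$e_k^2=\min\Big\{\sum_i\omega_i\,p(d_i)^2:\ \deg p\le k,\ p(0)=1\Big\},\qquad \omega_i=\frac{\hat g_i^2/d_i}{\sum_j\hat g_j^2/d_j}.$$

This proves (i). Every probability vector $\omega$ arises from some $g$. Choose $g$ so that each $z\in Z$ has weight $|\ell_z(Z)|/W(Z)$. If $\deg p<|Z|$ and $p(0)=1$, then

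$$1=\Big(\sum_z\ell_z(Z)p(z)\Big)^2\le W(Z)\sum_z|\ell_z(Z)|\,p(z)^2 .$$

Hence $e_{|Z|-1}\ge1/W(Z)>\varepsilon$. □

Let $T_s$ be the Chebyshev polynomial of degree $s\ge1$. For $0<b_0<b$, the *Chebyshev factor* of degree $s$ on $[b_0,b]$ is

$$C(x)=T_s\Big(\frac{b+b_0-2x}{b-b_0}\Big)\Big/T_s\Big(\frac{b+b_0}{b-b_0}\Big).$$

It satisfies $C(0)=1$ and the classical estimate

$$|C(x)|\le2\exp\big(-2s\sqrt{b_0/b}\big),\qquad b_0\le x\le b. \tag{2.4}$$

Its roots lie in $[b_0,b]$. They exceed the corresponding Chebyshev roots for $[0,b]$, whose product is $2(b/4)^s$. Therefore, if $b\le2$,

$$|C(x)|\le(8/b)^s,\qquad 0\le x\le2. \tag{2.5}$$

For the lower bounds we use shifted squares as nodes. Their Lagrange weights decay fast enough to absorb the effect of many further nodes.

**Lemma 2.2** *Let $\alpha,x_0>0$, and let $X$ consist of the points $x_i=x_0(1+i^2/\alpha^2)$, $0\le i\le\rho-1$. Then*

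$$W(X)\le\sum_{i=0}^{\rho-1}|\ell_{x_i}(X)|\,e^{i^2/(2\rho)}\le\cosh\pi\alpha .$$

**Proof** Put $M=\rho-1$. We have

$$\ell_{x_0}=\prod_{j=1}^M\Big(1+\frac{\alpha^2}{j^2}\Big)\le\frac{\sinh\pi\alpha}{\pi\alpha}.$$

For $1\le i\le M$, the product of $|j^2-i^2|$ over $0\le j\le M$, $j\ne i$, equals $(M-i)!\,(M+i)!/2$. Hence

$$|\ell_{x_i}|=\ell_{x_0}\,\frac{2\alpha^2}{\alpha^2+i^2}\,\frac{(M!)^2}{(M-i)!\,(M+i)!}.$$

The last fraction equals $\prod_{j=1}^i\big(1-\frac i{M+j}\big)$, which is at most $e^{-i^2/(2\rho)}$. The result now follows from the identity $1+\sum_{i\ge1}2\alpha^2/(\alpha^2+i^2)=\pi\alpha\coth\pi\alpha$. □

**Properties of the pivots**

The next lemma limits how far the factorization can spread the eigenvalue $1$. Parts (ii) and (iii) use the determinant method of [6], in (iii) after a scaling of the rows.

**Lemma 2.3** *Let $B$ be positive definite with $\operatorname{rank}(B-I)\le r$, where $r\ge1$. Its Bunch–Parlett pivots have the following properties.*

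*(i) The $j$th smallest pivot is at least $1-r/j$.*

*(ii) Let $\kappa\ge\max\{4,\lambda_{\max}(B)\}$ and $J=\lceil\log_2\log_2\kappa\rceil$. For each integer $m\ge4$, at most $r(2J+10m\ln m)$ pivots lie outside $[1-1/m,\,1+1/m]$.*

*(iii) If $1\le h\le r$ and $r+h\le n$, then $d_{r+h}\le(4r)^{r/h}$.*

**Proof** Let $S$ be a Schur complement met during the elimination. Then $S^{-1}$ is a principal submatrix of $PB^{-1}P^T$, and $\operatorname{rank}(B^{-1}-I)\le r$. Hence $S$ and all its principal submatrices are positive definite and differ from the identity by rank at most $r$.

(i) If $S$ has order $j$, its trace is at least $j-r$. Its largest diagonal entry is the $j$th smallest pivot.

(ii) Let $k\ge r$ and $j+k\le n$. After $j$ steps, consider the principal submatrix of $S$ on the next $k$ pivot indices. Its determinant is $d_{j+1}\cdots d_{j+k}$, its trace is at most $kd_{j+1}$, and $k-r$ of its eigenvalues equal $1$. The arithmetic-geometric mean inequality for the other $r$ eigenvalues gives

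$$d_{j+k}^{\,k}\le(kd_{j+1}/r)^r. \tag{2.6}$$

For $k=2r$ this says $d_{j+2r}/2\le(d_{j+1}/2)^{1/2}$. Since $d_1\le\kappa$, applying it $J$ times shows that all pivots after the first $2rJ$ are at most $4$.

Next use (2.6) with $j=2rJ$ and $k=wr$, where $w=\lceil8m\ln m\rceil$. Since $4w\le m^4\le(1+1/m)^w$, all pivots after the first $r(2J+w)$ are at most $1+1/m$. By (i), fewer than $rm$ pivots are below $1-1/m$. Finally, $w+m\le10m\ln m$.

(iii) Let $R$ be the leading block of order $r+h$ of $D^{1/2}L^T$. Since $R^TR$ is a principal submatrix of $PBP^T$, the $h$ smallest singular values of $R$ are at most $1$. Put

$$\Omega=\operatorname{diag}(d_1,\dots,d_r,d_r,\dots,d_r)^{-1/2}.$$

The $h$ smallest squared singular values of $\Omega R$ are at most $\|\Omega\|^2=1/d_r$. By (2.2), the entries of $\Omega R$ have modulus at most $1$. The product of its $r$ largest squared singular values is therefore at most $((r+h)^2/r)^r\le(4r)^r$. Thus

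$$d_{r+1}\cdots d_{r+h}\,d_r^{-h}=\det(\Omega R)^2\le(4r)^r\,d_r^{-h},$$

and (iii) follows because the pivots are nonincreasing. □

The last two lemmas supply the extremal matrices. We write $\mathbf 1$ for the vector of ones.

**Lemma 2.4** *For $n\ge2$ and $s>0$ let $G_n(s)=I_n-\mathbf 1\mathbf 1^T/(n+s)$. Its eigenvalues are $1$ and $s/(n+s)$. For every pivot order, its pivots are*

$$1-\frac1{s+h},\qquad h=n,n-1,\dots,1 .$$

**Proof** The vector $\mathbf 1$ is an eigenvector with eigenvalue $s/(n+s)$, and the matrix is the identity on $\mathbf 1^\perp$. Every principal minor of order $j$ equals $(n+s-j)/(n+s)$. The pivots are the ratios of consecutive leading minors. □

The second construction uses a graded triangular matrix, as in [13]. Hiding long vectors from a greedy rule behind orthogonal matrices with small entries is an idea used, with one Hadamard matrix, in [7, Section 2.3]. We need to compound this effect and to distribute it equally over all directions.

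**Lemma 2.5** *Fix an integer $\nu\ge1$ and a number $A>0$. Let $m$ be a sufficiently large integer, and let $x_1,\dots,x_{\nu m}\in[1,1+Am^2]$. Then there is a positive semidefinite matrix $E$ of order $(3\nu+1)m$ and rank $\rho=(2\nu+1)m$ with the following property. As $\tau\to\infty$, the first $\rho$ Bunch–Parlett pivots of $I+\tau E$ satisfy $d_i/\tau\to2^{-i}$, and the others converge to the numbers $x_i$, arranged in nonincreasing order.*

**Proof** Put

$$\eta=\sqrt{6\ln m/m},\qquad\beta=\frac1{2\eta},\qquad\gamma=\beta^{1/\nu},\qquad\sigma=\beta^2(\gamma-1).$$

Since $\sigma/m\to\infty$, we may assume that $\gamma>1$ and $\sigma^2\ge Am^2$.

*Step 1: a small system with multipliers at most $\beta$.* Let $\xi_1,\dots,\xi_\nu$ be the unit row vectors of $\mathbb R^\nu$, and set $\xi_0=\xi_{\nu+1}=0$. Define $z_j=\beta^2(\gamma\xi_j+\xi_{j+1})$ for $0\le j\le\nu$. By induction, $\beta^2\xi_j=\sum_{i=0}^{j-1}(-\gamma)^{j-1-i}z_i$. Consequently

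$$z_j+\sum_{i=0}^{j-1}(-\gamma)^{j-i}z_i-\beta\,(\beta\xi_{j+1})=0,\qquad0\le j\le\nu. \tag{2.7}$$

Let $Y$ be the matrix with rows $z_\nu,\dots,z_0,\beta\xi_1,\dots,\beta\xi_\nu$, in this order. By (2.7), there is a unit upper triangular matrix $U_0$, with entries of modulus at most $\gamma^\nu=\beta$, such that

$$U_0Y=\begin{pmatrix}0\\ \beta I_\nu\end{pmatrix}.$$

The rows $z_1,\dots,z_\nu$ form the matrix $\beta^2(\gamma I+\text{shift})$, so $Y^TY\succeq\sigma^2I$. Hence $X_0=\sigma U_0Y(Y^TY)^{-1/2}$ satisfies

$$\|X_0\|\le\beta,\qquad(U_0^{-1}X_0)^T(U_0^{-1}X_0)=\sigma^2I_\nu .$$

*Step 2: reduction of the multipliers to $\frac12$.* There are orthogonal matrices $Q_1,\dots,Q_{2\nu+1}$ of order $m$ such that all entries of $Q_i$ and of $Q_iQ_j^T$ ($i\ne j$) have modulus at most $\eta$. To see this, draw them independently from Haar measure. Each such entry is distributed as a coordinate of a uniform unit vector. By the spherical cap bound [2, Lemma 2.2], its modulus exceeds $\eta$ with probability at most $2e^{-m\eta^2/2}=2m^{-3}$. There are at most $(2\nu+1)^2m^2$ entries, so a union bound suffices for large $m$.

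Put $Q=\operatorname{diag}(Q_1,\dots,Q_{2\nu+1})$ and $F=\sigma^{-1}\operatorname{diag}(\sqrt{x_i-1})$, and define

$$U=Q(U_0\otimes I_m)Q^T,\qquad X=Q(X_0\otimes I_m)F .$$

The matrix $U$ is unit upper triangular of order $\rho$. Its off-diagonal entries, and all entries of $X$, have modulus at most $\beta\eta=\frac12$. Moreover,

$$I+(U^{-1}X)^T(U^{-1}X)=\operatorname{diag}(x_i). \tag{2.8}$$

*Step 3: the pivots.* Let $V=(U\ \ X)$, $\Theta=\operatorname{diag}(2^{-1},\dots,2^{-\rho})$ and $E=V^T\Theta V$. Eliminate the first $i-1$ indices of $E$ in their natural order, where $i\le\rho$. The remaining diagonal entry with index $j$ is $\sum_{l=i}^\rho2^{-l}V_{lj}^2$. For $j=i$ it equals $2^{-i}$. For $j>i$ it is at most

$$\tfrac14\sum_{l=i}^\rho2^{-l}+2^{-i-1}<2^{-i}.$$

These inequalities are strict, and $(I+\tau E)/\tau\to E$. So for large $\tau$ the first $\rho$ pivots of $I+\tau E$ are taken in the natural order, and $d_i/\tau\to2^{-i}$. By the Woodbury identity, the Schur complement that remains is

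$$I+X^T\big((\tau\Theta)^{-1}+UU^T\big)^{-1}X .$$

By (2.8) it converges to $\operatorname{diag}(x_i)$. Its pivots therefore converge to the numbers $x_i$. □

## 3. Algorithms

We now state the procedure that traces the path for one subproblem.

**Initialization step** Given a positive definite $B$, a vector $g\ne0$, a radius $\Delta>0$ and a tolerance $\varepsilon\in(0,1)$, compute (2.1). Set $\hat v_0=0$, $\hat g^0=L^{-1}Pg$, $w_0=-\hat g^0$ and $k=0$.

**Main step**

1. If $e_k\le\varepsilon$, return $v_k=P^TL^{-T}\hat v_k$.
2. Set $\gamma_k=\|\hat g^k\|^2/(w_k^TDw_k)$ and $\hat v_{k+1}=\hat v_k+\gamma_kw_k$.
3. If $\|\hat v_{k+1}\|>\Delta$, let $\hat\delta$ be the point where the segment $[\hat v_k,\hat v_{k+1}]$ leaves the ball, and return $P^TL^{-T}\hat\delta$.
4. Set $\hat g^{k+1}=\hat g^k+\gamma_kDw_k$ and $w_{k+1}=-\hat g^{k+1}+(\|\hat g^{k+1}\|^2/\|\hat g^k\|^2)\,w_k$. Increase $k$ by one and go to step 1.

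**Remark 1** The algorithm generates at most $k_\varepsilon(B,g)$ segments, and exactly that many if the path stays inside the ball. Multiplying $g$ by a small positive constant shrinks the path and leaves every $e_k$ unchanged. Hence the upper and lower bounds below hold for every $\Delta>0$. The lower bounds also hold if the path is followed to its end, as in [17].

**Remark 2** If $\operatorname{rank}(B-I)\le r$, then $B$ has at most $r+1$ distinct eigenvalues. The unpreconditioned path therefore ends at $\delta^*$ after at most $r+1$ segments. Multiplying $B$ by a positive constant changes neither count, so $I$ may be replaced by any positive multiple of $I$.

## 4. Convergence analyses

We consider two classes of symmetric matrices, with no restriction on their order.

**Assumption A1.** $B$ is positive definite, $\operatorname{rank}(B-I)\le r$, and the condition number of $B$ is at most $\kappa$.

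**Assumption A2.** $B-I$ is positive semidefinite and has rank at most $r$.

Let $K(r,\kappa,\varepsilon)$ be the supremum of $k_\varepsilon(B,g)$ over all $g\ne0$ and all $B$ satisfying A1. Define $K^+(r,\varepsilon)$ in the same way under A2.

**Theorem 4.1** *Fix $a\in(0,\frac12)$, and let $\Lambda$ be as in (1.2). As $\kappa\to\infty$,*

$$K(r,\kappa,\varepsilon)=(1+o(1))\,\frac{r\Lambda}{\ln\Lambda},$$

*uniformly for integers $1\le r\le\kappa^a$ and for $0<\varepsilon\le\frac12$. The matrices that give the lower bound do so for every permutation $P$ in (2.1), with a gradient depending on $P$.*

**Proof** Write $\Lambda=\Lambda_0+t/r$, where $\Lambda_0=\ln\kappa-2\ln(1+r/t)$. Since $t\ge\ln2$, we have $1+r/t\le3r$, and so

$$\Lambda\ge\Lambda_0\ge(1-2a)\ln\kappa-3. \tag{4.1}$$

Throughout the proof $\kappa$ is large, and all estimates are uniform in $r$ and $\varepsilon$.

*Upper bound.* If $n\le r$, then $k_\varepsilon\le r$ and there is nothing to prove. Otherwise $1$ is an eigenvalue of $B$, so all pivots lie in $[1/\kappa,\kappa]$. Put

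$$m=\lceil\Lambda/(\ln\Lambda)^3\rceil,\qquad\mathcal I=[1-1/m,\,1+1/m].$$

Let $s=\lfloor r/\ln\Lambda\rfloor$ if this integer exceeds $t$, and let $s=0$ otherwise. Set

$$b=\kappa^{-1}\max\{1,(s/t)^2\}.$$

Then $b\le3r^2/\kappa\to0$. In both cases $1+r/t\le(1+3\ln\Lambda)\max\{1,s/t\}$, whence

$$\ln(256/b)\le\Lambda_0+o(\Lambda). \tag{4.2}$$

Let $C$ be the Chebyshev factor of degree $s$ on $[1/\kappa,b]$, with $C=1$ if $s=0$. For an integer $N$ chosen below, define

$$p(x)=C(x)\,(1-x)^N\prod_{i:\ d_i\ge b,\ d_i\notin\mathcal I}\Big(1-\frac x{d_i}\Big). \tag{4.3}$$

This polynomial equals $1$ at the origin. It vanishes at every pivot except possibly those below $b$ and those in $\mathcal I$.

A pivot $x<b$ can occur only if $s>0$. Then (2.4) gives $|C(x)|\le2e^{-2t}\le\varepsilon$, and all other factors in (4.3) lie in $[0,1]$.

Now let $x\in\mathcal I$. A factor $1-x/d_i$ has modulus at most $1$ if $d_i\ge\frac34$, and at most $2/d_i$ otherwise. By Lemma 2.3(i), the pivots below $\frac34$ are among the $4r$ smallest. Each of the $r$ smallest contributes at most $2/b$ to the product. For $r<j\le4r$, the $j$th smallest contributes at most $2j/(j-r)$. So the product in (4.3) has modulus at most

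$$(2/b)^r\,2^{3r}\binom{4r}r\le(256/b)^r .$$

With (2.5) we obtain $|p(x)|\le(256/b)^{r+s}m^{-N}$. This is at most $\varepsilon$ for

$$N=\left\lceil\frac{(r+s)\ln(256/b)+t}{\ln m}\right\rceil .$$

By (4.2), together with $s\le r/\ln\Lambda$ and $\ln m\sim\ln\Lambda$, we have $N\le(1+o(1))r\Lambda/\ln\Lambda$.

By Lemma 2.3(ii), the other factors of $p$ have total degree at most $s+r(2J+10m\ln m)$. Here $J=O(\ln\Lambda)$ by (4.1), and $m\ln m=O(\Lambda/(\ln\Lambda)^2)$. This degree is therefore $o(r\Lambda/\ln\Lambda)$, and Lemma 2.1(i) gives the upper bound.

*Lower bound.* We use a small part of the rank to spread the eigenvalue $1$ into many distinct pivots, and the rest to place pivots near $0$. Fix $\theta\in(0,1)$, and now put

$$u=\Big\lceil\frac r{\ln\Lambda}\Big\rceil,\qquad m=\Big\lfloor\frac{(1-\theta)r\Lambda}{u\ln\Lambda}\Big\rfloor,\qquad N=um,\qquad s_0=\frac{2m}{\kappa-1}.$$

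Then $1\le u\le r$ and $1\le m\le\Lambda$, and

$$(1-\theta)\frac{r\Lambda}{\ln\Lambda}-r\le N\le(1-\theta)\frac{r\Lambda}{\ln\Lambda}. \tag{4.4}$$

Let

$$B_0=\bigoplus_{i=0}^{u-1}G_{2m}(s_0+i/u).$$

By Lemma 2.4, the extreme eigenvalues of $B_0$ are $1/\kappa$ and $1$, and $\operatorname{rank}(B_0-I)=u$. Elimination in one summand does not affect the others. So, for every pivot order, the pivots of $B_0$ include the set $Y$ of the $N$ numbers

$$y_l=1-\frac1{z_l},\qquad z_l=s_0+m+1+\frac lu,\qquad0\le l\le N-1 .$$

Since $2\le z_l\le4m$, we have $y_l\ge\frac12$ and

$$\frac{y_j}{|y_j-y_l|}=\frac{(z_j-1)z_l}{|z_j-z_l|}\le\frac{16m^2u}{|j-l|}.$$

Using $N^{N-1}/(N-1)!\le e^N$ and (4.4), we obtain

$$W(Y)\le\sum_{l=0}^{N-1}\frac{(16m^2u)^{N-1}}{l!\,(N-1-l)!}=\frac{(32mN)^{N-1}}{(N-1)!}\le(90m)^N\le e^{(1-\theta/2)r\Lambda}. \tag{4.5}$$

*Case 1: $t\ge r(\ln\kappa)^2$.* Here $r\Lambda\le(1+1/\ln\kappa)\,t$. So (4.5) gives $W(Y)<e^t=1/\varepsilon$. By Lemma 2.1(ii), $k_\varepsilon(B_0,g)\ge N$ for some $g$.

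*Case 2: $t<r(\ln\kappa)^2$.* Here $\Lambda\le2(\ln\kappa)^2$. The first summand of $B_0$ also has the pivot

$$x_0=\frac{s_0}{1+s_0}=\frac{2m}{\kappa-1+2m}\in\Big[\frac1\kappa,\frac{2\Lambda}\kappa\Big].$$

Put $\alpha=t/\pi$ and $\rho=r-u+1$, so that $r(1-1/\ln\Lambda)\le\rho\le r$. Let $X=\{x_0,\dots,x_{\rho-1}\}$ be as in Lemma 2.2. Every $x_i$ is at most

$$b:=20\Lambda e^{-\Lambda_0}.$$

By (4.1) and the bound on $\Lambda$,

$$\ln\frac1{4b}=(1-o(1))\Lambda_0. \tag{4.6}$$

In particular $b\le\frac14$. Define

$$B=B_0\oplus\operatorname{diag}(x_1,\dots,x_{\rho-1}).$$

This matrix has condition number $\kappa$, and $\operatorname{rank}(B-I)=u+\rho-1=r$. For every pivot order, its pivots include $Z=X\cup Y$. We show that $W(Z)<1/\varepsilon$.

For $x\in X$ and $y\in Y$ we have $x/(y-x)\le4b$. By (4.5) and (4.6),

$$\sum_{y\in Y}|\ell_y(Z)|\le(4b)^\rho\,W(Y)\le\exp\Big(\big(1-\tfrac\theta2\big)(r\Lambda_0+t)-(1-o(1))r\Lambda_0\Big)=\frac{o(1)}\varepsilon. \tag{4.7}$$

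For the nodes in $X$ we use $y/(y-x_i)\le(1-2x_i)^{-1}\le e^{4x_i}$. This gives

$$|\ell_{x_i}(Z)|\le|\ell_{x_i}(X)|\exp\big(4Nx_0+4Nx_0\,i^2/\alpha^2\big).$$

Now $rNx_0\le2r^2\Lambda^2/\kappa\to0$, and $\alpha\ge(\ln2)/\pi$. Hence $4Nx_0\to0$, and $4Nx_0/\alpha^2\le1/(2\rho)$ for large $\kappa$. By Lemma 2.2,

$$\sum_{x\in X}|\ell_x(Z)|\le(1+o(1))\cosh t=(1+o(1))\frac{1+\varepsilon^2}{2\varepsilon}\le\frac{5/8+o(1)}\varepsilon. \tag{4.8}$$

Adding (4.7) and (4.8) gives $W(Z)<1/\varepsilon$. By Lemma 2.1(ii), $k_\varepsilon(B,g)\ge N$ for some $g$.

In both cases the lower bound follows from (4.4), since $\theta$ was arbitrary. □

For fixed $\varepsilon$ we have $\Lambda=\ln(\kappa/r^2)+O(1)$ and $\ln\Lambda\sim\ln\ln\kappa$. This gives the formula in the abstract.

At fixed accuracy, the unbounded growth with $\kappa$ comes from the eigenvalues below $1$. When there are none, the loss is a constant factor, which we now determine.

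**Theorem 4.2** *For every fixed $\varepsilon\in(0,1)$,*

$$\lim_{r\to\infty}\frac{K^+(r,\varepsilon)}r=\frac32 .$$

**Proof** *Upper bound.* Fix $\theta\in(\frac12,1)$ and put $h=\lceil\theta r\rceil$. If $n\le r+h$, then $k_\varepsilon\le r+h$. Otherwise, by (2.2) and Lemma 2.3(iii), all pivots after the first $r+h$ lie in $[1,(4r)^{1/\theta}]$. Let $C$ be the Chebyshev factor on this interval of degree

$$\big\lceil\tfrac12(4r)^{1/(2\theta)}\ln(2/\varepsilon)\big\rceil=o(r).$$

The polynomial $C(x)\prod_{i\le r+h}(1-x/d_i)$ vanishes at the first $r+h$ pivots. At the other pivots its linear factors lie in $[0,1]$, so by (2.4) its modulus is at most $\varepsilon$. Lemma 2.1(i) gives $\limsup K^+/r\le1+\theta$. Now let $\theta\downarrow\frac12$.

*Lower bound.* Fix an integer $\nu\ge1$. Put $m=\lfloor r/(2\nu+1)\rfloor$ and $\alpha=\pi^{-1}\ln(1/\varepsilon)$, and let

$$X=\{1+i^2/\alpha^2:\ 0\le i<\nu m\}.$$

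By Lemma 2.2, $W(X)\le\cosh\pi\alpha<1/\varepsilon$. For large $r$, Lemma 2.5 applies to these points with $A=\nu^2/\alpha^2$. The resulting matrices $I+\tau E$ satisfy A2.

Keep $r$ fixed and let $\tau\to\infty$. The $(3\nu+1)m$ pivots are eventually distinct. Call their set $Z_\tau$, and consider its two kinds of elements.

- Let $z$ be a pivot converging to $x\in X$. Each large pivot $d$ contributes to $\ell_z(Z_\tau)$ the factor $d/(d-z)$, which tends to $1$. Hence $\ell_z(Z_\tau)\to\ell_x(X)$.
- Let $z$ be a large pivot. The factors from the other large pivots stay bounded, because the limits $2^{-i}$ are distinct. The factors from the bounded pivots tend to $0$. Hence $\ell_z(Z_\tau)\to0$.

Thus $W(Z_\tau)\to W(X)<1/\varepsilon$, and Lemma 2.1(ii) gives $K^+(r,\varepsilon)\ge(3\nu+1)m$. Therefore

$$\liminf_{r\to\infty}\frac{K^+(r,\varepsilon)}r\ge\frac{3\nu+1}{2\nu+1}.$$

Letting $\nu\to\infty$ completes the proof. □

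**Remark 3** Unlike the loss in Theorem 4.1, the factor $\frac32$ is due to the pivoting rule. This follows from the maximal volume argument of [10]. Assume A2 with $n>r$, and eliminate first $r$ indices whose principal minor is largest. Let $G$ be the principal submatrix on these indices and one further index $j$. By the cofactor formula, $(G^{-1})_{jj}$ is a largest diagonal entry of $G^{-1}$. Since $G$ has the eigenvalue $1$, we get $(G^{-1})_{jj}\ge1/(r+1)$. The diagonal entries of the Schur complement, and hence all later pivots, therefore lie in $[1,r+1]$. For this ordering, (2.4) gives

$$k_\varepsilon\le r+\big\lceil\tfrac12\sqrt{r+1}\,\ln(2/\varepsilon)\big\rceil .$$

We finally treat large rank. For $\kappa>1$, let $k_C$ be the least $k$ with $T_k\big(\frac{\kappa+1}{\kappa-1}\big)\ge1/\varepsilon$. This is the classical Chebyshev count, which has order $\sqrt\kappa$ for fixed $\varepsilon$.

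**Theorem 4.3** *Let $\kappa>1$ and $0<\varepsilon<1$. If $r\ge k_C-1$, then $K(r,\kappa,\varepsilon)=k_C$. This value is attained by a matrix with spectrum contained in $\{1,\kappa\}$, for which the unpreconditioned path has at most two segments.*

**Proof** By (2.2), the pivots lie in $[\lambda_{\min}(B),\kappa\lambda_{\min}(B)]$. The Chebyshev factor on this interval gives $K\le k_C$.

If $k_C=1$, take $B=I$. Otherwise put $k=k_C-1$, and let $Z$ consist of the $k+1$ extreme points of $T_k$, mapped affinely onto $[1,\kappa]$. The numbers $\ell_z(Z)$ alternate in sign, as do the extreme values of $T_k$. Hence

$$W(Z)=T_k\Big(\frac{\kappa+1}{\kappa-1}\Big)<\frac1\varepsilon .$$

For each $z\in Z$ with $z>1$, choose a vector $w_z$ with $\|w_z\|^2=\kappa-1$ whose largest squared entry is $z-1$. This is possible in sufficiently high dimension. The matrix $I+w_zw_z^T$ has spectrum in $\{1,\kappa\}$, and its first Bunch–Parlett pivot is $z$. Let $B$ be the direct sum of these $k$ matrices and the scalar $1$. Then $\operatorname{rank}(B-I)=k\le r$, and the pivots of $B$ include $Z$. Lemma 2.1(ii) gives $k_\varepsilon(B,g)\ge k+1$ for some $g$. □

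**Remark 4** All three losses arise because the scaling uses $L$ and omits $D$. The absolute-value factorization norm of Gould and Nocedal [11], like the earlier modified factorizations described in [8], retains the block diagonal factor. For a positive definite $B$ whose pivots need no modification, that norm is the $B$-norm, and the corresponding path is a single segment.

## 5. Numerical example

The loss is visible already for rank one and small order. Let $B=G_n(s)$ with $s=n/(\kappa-1)$. This matrix has condition number $\kappa$, and its unpreconditioned path has at most two segments. For the set $Z$ of all $n$ pivots, Lemma 2.4 gives

$$W(Z)=\frac{s(s+1)\cdots(s+n-1)}{(n-1)!}\sum_{j=0}^{n-1}\binom{n-1}j\frac{(s+j+1)^{n-1}}{s+j}.$$

Therefore

$$W(Z)\le(1+s)^{2n-2}(1+sA_n),\qquad A_n=\sum_{j=1}^{n-1}\binom{n-1}j\frac{(j+1)^{n-1}}j. \tag{5.1}$$

For the gradient chosen in the proof of Lemma 2.1, $e_{n-1}\ge1/W(Z)$. Table 1 lists the resulting bounds. They are evaluations of (5.1), not results of floating-point runs.

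| $n$ | $\kappa$ | $\lceil A_n\rceil$ | $W(Z)$ at most | $e_{n-1}$ at least |
|---|---|---|---|---|
| 4 | $10^3$ | 86 | 1.38 | 0.72 |
| 6 | $10^5$ | 10 250 | 1.62 | 0.61 |
| 8 | $10^8$ | 3 334 725 | 1.27 | 0.78 |
| 10 | $10^{11}$ | 2 125 352 572 | 1.22 | 0.81 |

Table 1: Relative error remaining before the last segment of the preconditioned path

For fixed $n$, (5.1) shows that $e_{n-1}\to1$ as $\kappa\to\infty$. So in every dimension $n\ge2$ there are models on which the first $n-1$ preconditioned segments obtain an arbitrarily small fraction of the optimal decrease, while two unpreconditioned segments obtain all of it.
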